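# A ranking of the conditional and unconditional answer-copying indices and some applications

Claude

*Autonomous unpublished manuscript*

**Abstract.** Answer-copying indices come in two versions: the conditional index holds the answers of the suspected source fixed, and the unconditional index treats them as random. We ask which is more powerful when the response probabilities are known. We prove that on every exam, and for every set of copied questions, the randomized $p$-value of the conditional index has an arithmetic mean and a geometric mean no larger than those of the unconditional index. The comparison holds for the power mean of order $r>-1$ on all exams if and only if $0\le r\le1$. At a single significance level it can fail, but on long exams it holds uniformly over all levels, up to a vanishing error. When students may copy from each other, we characterize the exams on which the conditional index still wins, and show that the unconditional index can be strictly improved outside an explicit exceptional case.

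**Key Words:** Answer Copying, Conditional Test, Poisson Binomial Distribution, Expected $p$-value.

## 1 Introduction

When two students give many identical answers on a multiple-choice exam, an answer-copying index measures how surprising the coincidence is. Since Frary, Tideman and Watts (1977) there have been two ways to do so. The unconditional index asks how often two such students would agree this much. The conditional index asks how often the suspect would agree this much with the sheet that the source actually handed in. Either can be combined with a behavioral model such as that of Wollack (1997) or Wesolowsky (2000).

Romero, Riascos and Jara (2014) prove that the number of identical answers has a monotone likelihood ratio. Rejecting for large values is therefore uniformly most powerful among tests based on that number. This result applies to each version separately and does not rank them. Their simulations favor a conditional index, although they advise against conditioning when copying may run both ways. The choice is also discussed by van der Linden and Sotaridona (2006) and Lewis (2006), and related indices are compared by simulation in Zopluoglu and Davenport (2012). We know of no theorem that ranks the two versions.

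General theory does not settle the matter. Conditioning on an ancillary statistic can reduce power (Cox, 1958). It is known to help when all the conditional problems share the same concave power curve (Pepe, 2003, Chapter 6), but here the curve changes with the source's answers.

This article makes three contributions. First, we show that the conditional index is at least as powerful on every exam once power is averaged over the significance level, on either the linear or the logarithmic scale. The key is that average power is convex in each match probability. This is an analogue for $p$-values of the coordinatewise concavity of Poisson binomial entropy (Shepp and Olkin, 1981), and its proof uses the lemma of Romero et al. (2014).

Second, we show that the averaging cannot be dropped on short exams and becomes unnecessary on long ones. Third, we show that conditioning remains useful when the direction of copying is unknown.

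Section 2 defines the indices and Section 3 proves the ranking. Section 4 compares the indices on short and long exams, Section 5 treats mutual copying, and Section 6 concludes.

## 2 Copy indices

An exam has $N$ questions, each with finitely many options and at least two. Under the null hypothesis $H_0$, the suspect $c$ gives answer $C_i\sim p_i$ to question $i$, the source $s$ gives answer $S_i\sim q_i$, and all $2N$ answers are independent. The distributions are known and every $p_i(v)$ is positive. Put

$$I_i=\mathbf 1\{C_i=S_i\},\qquad M=\sum_i I_i,\qquad W_i=p_i(S_i),\qquad \pi_i=EW_i=\langle p_i,q_i\rangle .$$

Thus $W_i$ and $\pi_i$ are the conditional and unconditional probabilities of a match.

For $w\in[0,1]^N$, let $f(m;w)$ be the probability mass function (pmf) of a sum of independent Bernoulli variables with means $w_i$, and let

$$T(m,t;w)=\sum_{j>m}f(j;w)+t\,f(m;w).$$

With $U$ an independent uniform variable on $(0,1)$, the **unconditional** and **conditional** indices are

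$$P_1=T(M,U;\pi),\qquad P_2=T(M,U;W).$$

Both are uniform under $H_0$, so rejecting when $P_j\le\alpha$ has size exactly $\alpha$. The variable $U$ only breaks ties, which lets us compare the tests at equal size.

The alternative is that of Romero et al. (2014): on a nonempty set $A$ of questions, $C_i$ is replaced by $S_i$. Write $\beta_j(\alpha)=\Pr_A(P_j\le\alpha)$ for the power. Given a weight $\rho>0$ on $(0,1]$, the **average power** is

$$B_\rho(P_j)=\int_0^1\beta_j(\alpha)\rho(\alpha)\,d\alpha=E_AR(P_j),\qquad R(x)=\int_x^1\rho(\alpha)\,d\alpha .$$

Call $\rho$ **moderate** if $\rho(\alpha)$ is nonincreasing and $\alpha\rho(\alpha)$ is nondecreasing. Such a weight is continuous and satisfies

$$\rho(x)\le\rho(1)/x,\qquad 0\le R(x)\le\rho(1)\log(1/x).\tag{1}$$

The two extreme cases are classical. For $\rho=1$ we get $1-E_AP_j$, the criterion of Dempster and Schatzoff (1965). It is unchanged if $U$ is replaced by $1/2$. For $\rho=1/\alpha$ we get $E_A[-\log P_j]$, a finite-sample counterpart of the slope of Bahadur (1967).

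## 3 Applying Jensen's inequality to answer copying

For $w\in(0,1)^N$, let $w^A$ be $w$ with the coordinates in $A$ set to one, and define

$$V_A(w)=\sum_{m=0}^N f(m;w^A)\int_0^1R\big(T(m,t;w)\big)\,dt .$$

Under the alternative, $M$ has pmf $f(\cdot\,;\pi^A)$, and given the source's answers it has pmf $f(\cdot\,;W^A)$. Hence

$$B_\rho(P_1)=V_A(\pi),\qquad B_\rho(P_2)=EV_A(W).\tag{2}$$

The comparison thus rests on the following lemma.

**Lemma 1.** *Let $\rho$ be moderate and $A$ nonempty. As a function of $w_i$, with the other coordinates fixed, $V_A$ is*

*(a) convex and strictly decreasing if $i\in A$, and strictly convex if in addition $\rho$ is strictly decreasing;*

*(b) strictly convex if $i\notin A$.*

The proof uses one known result, which also follows from Efron (1965).

**Theorem 1** (Lemma 1 in Romero et al., 2014). *For $w\in(0,1)^N$ and every $A$, the ratio $f(m;w^A)/f(m;w)$ is nondecreasing in $m\in\{0,\dots,N\}$.*

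*Proof of Lemma 1.* Write $x=w_i$. Let $f_0$ be the null pmf of the number of matches on the other questions. It is positive on $\{0,\dots,N-1\}$ and zero elsewhere. Since $f(m;w)=(1-x)f_0(m)+xf_0(m-1)$, the value $T(m,t;w)$ equals

$$a_m(x,t)=\sum_{j>m}f_0(j)+(x+t-xt)f_0(m)+xt\,f_0(m-1).$$

This expression is symmetric in $x$ and $t$, and

$$\partial_xa_m=(1-t)f_0(m)+tf_0(m-1),\qquad \partial_ta_m=(1-x)f_0(m)+xf_0(m-1).\tag{3}$$

For $0\le m\le N$ and $0<t<1$, it is affine and strictly increasing in $x$.

(a) If $i\in A$, the coefficients $f(m;w^A)$ do not involve $x$. The claim follows because $R$ is convex and strictly decreasing, and is strictly convex when $\rho$ is strictly decreasing.

(b) Let $f_1$ be the pmf of the number of matches on the other questions when $A$ is copied. Define $b_m(x,t)$ like $a_m(x,t)$, with $f_1$ in place of $f_0$. Then $f(m;w^A)=\partial_tb_m$, so

$$V_A=\sum_{m=0}^N\int_0^1R(a_m)\,\partial_tb_m\,dt .$$

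We may differentiate under the integral sign. For $m<N$ we have $a_m\ge xf_0(N-1)>0$. For $m=N$ we have $a_N=xtf_0(N-1)$, so (1) bounds the derivative of the integrand by a multiple of $1+\log(1/t)$, locally uniformly in $x$.

Since $R'=-\rho$,

$$\partial_x\big[R(a_m)\partial_tb_m\big]=\partial_t\big[R(a_m)\partial_xb_m\big]+\rho(a_m)\big[\partial_ta_m\,\partial_xb_m-\partial_xa_m\,\partial_tb_m\big].\tag{4}$$

After integrating in $t$ and summing over $m$, the first term on the right telescopes, because

$$a_m(x,1)=a_{m-1}(x,0),\qquad \partial_xb_m(x,1)=f_1(m-1)=\partial_xb_{m-1}(x,0).$$

Both end terms vanish. At $m=0$, $t=1$, we have $f_1(-1)=0$. At $m=N$, the product $R(a_N)\,tf_1(N-1)$ tends to zero with $t$, by (1).

By (3), the last bracket in (4) equals $(x-t)\Delta_m$, where

$$\Delta_m=f_1(m)f_0(m-1)-f_1(m-1)f_0(m).$$

As $\Delta_0=\Delta_N=0$, we obtain

$$\frac{\partial V_A}{\partial x}=\sum_{m=1}^{N-1}\Delta_m\int_0^1(x-t)\,\rho\big(a_m(x,t)\big)\,dt.\tag{5}$$

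Theorem 1, applied to the other $N-1$ questions, gives $\Delta_m\ge0$. Moreover $\Delta_{|A|}>0$, since $1\le|A|\le N-1$ and $f_1(|A|-1)=0<f_1(|A|)$.

It remains to show that each integrand in (5) is strictly increasing in $x$. Fix $m$ and $t\in(0,1)$, and put $a=a_m(x,t)$, $a^\circ=a_m(t,t)$ and $D=\partial_xa_m$. The numbers $a^\circ$ and $D$ are positive and do not depend on $x$, and $a-a^\circ=(x-t)D$. Therefore

$$(x-t)\rho(a)=\frac{a\rho(a)-a^\circ\rho(a)}{D}.$$

Both $a\rho(a)$ and $-a^\circ\rho(a)$ are nondecreasing in $a$, because $\rho$ is moderate. They cannot both be constant on an interval, because $\rho>0$. Since $a$ increases strictly with $x$, the proof is complete. ∎

We can now state the main result.

**Theorem 2.** *For every exam, every nonempty $A$ and every moderate $\rho$,*

$$B_\rho(P_2)\ge B_\rho(P_1).$$

*In particular,*

$$E_A\log P_2\le E_A\log P_1,\qquad E_AP_2^{\,r}\le E_AP_1^{\,r}\quad(0<r\le1).$$

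*The inequality is strict if $W_i$ is nonconstant for some $i\notin A$. For strictly decreasing $\rho$, it is strict unless every $W_i$ is constant, in which case the two indices coincide.*

*Proof.* The $W_i$ are independent with means $\pi_i$. By Lemma 1 and Jensen's inequality, replacing them by their means one at a time cannot increase $EV_A(W)$. A replacement lowers it strictly when that variable is nonconstant and $V_A$ is strictly convex in it. Now use (2). ∎

By averaging, the inequality also holds when $A$ is drawn independently of the answers, as in the simulations of Romero et al. (2014).

## 4 Index comparison

### 4.1 Short exams

The next result shows that some averaging is needed, and that the range of exponents in Theorem 2 is exact. We take $r>-1$ because otherwise both average powers are infinite.

**Theorem 3.**

*(a) For any $0<\alpha_0<\alpha_1<1$, there are an exam and a set $A$ with $\beta_1>\beta_2$ throughout $[\alpha_0,\alpha_1]$.*

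*(b) Let $\rho(\alpha)=\alpha^{r-1}$ with $r>-1$. Then $B_\rho(P_2)\ge B_\rho(P_1)$ for all exams and all $A$ if and only if $0\le r\le1$.*

*Proof.* Take two true/false questions and $A=\{1\}$. Let the source's first answer be deterministic, so that $W_1$ is a constant $y$. Let $W_2$ take the two values $\eta$ and $1-\eta$, with mean $\pi_2$.

Given $W_2=w$, with probability $w$ we have $M=2$, and $P_2$ is uniform on $[0,yw]$. Otherwise $P_2$ is uniform on the adjacent interval of length $y(1-w)+(1-y)w$. The law of $P_1$ is the same with $w=\pi_2$.

(a) The density just described equals $1/y$ on $[0,yw]$ and is smaller beyond. So the power is $\alpha/y$ for $\alpha\le yw$, and less than $\alpha/y$ for larger $\alpha$. Choose $y\pi_2>\alpha_1$ and $\eta<\min(\alpha_0,1-\pi_2)$. Then $\beta_2(\alpha)<\alpha/y=\beta_1(\alpha)$ on $[\alpha_0,\alpha_1]$.

(b) Sufficiency is Theorem 2. For $r\ne0$ we have $B_\rho(P)=(1-E_AP^r)/r$.

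Suppose $-1<r<0$, and let $y\to0$ in the exam above. On $\{M=1\}$ the index is at least $U(1-y)w$, so this event contributes $O(1)$ to the $r$th moment. Thus

$$y^{-r}E_AP_2^{\,r}\to\frac{EW_2^{1+r}}{1+r},\qquad y^{-r}E_AP_1^{\,r}\to\frac{\pi_2^{1+r}}{1+r}.$$

The first limit is smaller, by strict concavity. As $r<0$, this gives $B_\rho(P_2)<B_\rho(P_1)$ for small $y$.

Suppose $r>1$. Take a single question, copied, with $W_1$ nonconstant. Then $P_2=UW_1$ and $P_1=U\pi_1$. Strict convexity gives $E_AP_2^{\,r}>E_AP_1^{\,r}$, and again $B_\rho(P_2)<B_\rho(P_1)$. ∎

Independence of the source's answers is also needed. Take $N=5$ and $A=\{1,2\}$, and let $W$ equal $(0,0,0,0,1)$ or $(0,0,\frac12,\frac12,0)$ with equal probability. Calibrate $P_1$ with the true null law of $M$. Only $M=2$ then gives a nonzero index under the alternative, and

$$E_AP_2=\tfrac12\cdot\tfrac12\cdot\big(\tfrac14\big)^2=\tfrac1{64},\qquad E_AP_1=\tfrac12\cdot\big(\tfrac18\big)^2=\tfrac1{128}.$$

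By continuity, the reversal persists with positive response probabilities.

### 4.2 Long exams

Let $\Phi$ be the standard normal distribution function, let $z_\alpha=\Phi^{-1}(1-\alpha)$, and put

$$\sigma^2=\sum_i\pi_i(1-\pi_i),\qquad \tau^2=\sum_i\operatorname{Var}W_i,\qquad \delta=\sum_{i\in A}(1-\pi_i).$$

**Theorem 4.** *Fix $\varepsilon>0$. Consider any sequence of exams with $N\to\infty$, all $p_i(v)\ge\varepsilon$ and $\tau^2\ge\varepsilon N$, and any sequence of sets $A$. Then*

$$\sup_{0<\alpha<1}\big[\beta_1(\alpha)-\beta_2(\alpha)\big]\to0 .$$

*Moreover:*

*(a) If $|A|=O(\sqrt N)$, then, uniformly in $\alpha$,*

$$\beta_1(\alpha)=\Phi\Big(\frac\delta\sigma-z_\alpha\Big)+o(1),\qquad \beta_2(\alpha)=\Phi\Big(\frac{\delta}{\sqrt{\sigma^2-\tau^2}}-z_\alpha\Big)+o(1).$$

*(b) If $|A|/\sqrt N\to\infty$, then $\sup_\alpha[\beta_2(\alpha)-\beta_1(\alpha)]\to1$.*

The proof, in Appendix A, uses standard normal approximation and exponential tilting. It also covers the ordinary nonrandomized $p$-values, obtained by setting $U=1$.

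As an illustration, suppose both students answer every question with probabilities $(0.7,0.1,0.1,0.1)$. Then $\sigma^2=0.2496N$ and $\tau^2=0.0756N$, so $\sqrt{1-\tau^2/\sigma^2}\approx0.835$. On a long exam, the conditional index reaches a given power with about 16% fewer copied answers.

## 5 Mutual copying

The usual argument for the unconditional index is that it does not require us to name the source. To examine it, assume in this section that the $q_i(v)$ are positive too.

A **pattern** consists of a nonempty set $A$ and, for each $i\in A$, a distribution $h_i$ on the line segment $[p_i,q_i]$. On question $i\in A$ both students give one common answer drawn from $h_i$. Thus $h_i=q_i$ when $c$ copies, $h_i=p_i$ when $s$ copies, and intermediate points describe a random direction. The other questions follow $H_0$, and questions remain independent.

We also allow other kinds of conditioning. A **signal** $Z_i$ is a finite-valued function of the observed pair $(C_i,S_i)$ and possibly of extra randomness, independent across questions. Put

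$$W_i^Z=\Pr_{H_0}(I_i=1\mid Z_i),\qquad P_Z=T(M,U;W^Z),$$

and require $0<W_i^Z<1$. Under $H_0$, given $Z$, the $I_i$ are independent Bernoulli variables with means $W_i^Z$. Hence $P_Z$ is uniform.

**Lemma 2.** *If, under a pattern, $EW_i^Z\le\pi_i$ for all $i\in A$, then $B_\rho(P_Z)\ge B_\rho(P_1)$ for every moderate $\rho$. The inequality is strict if $EW_i^Z<\pi_i$ for some $i\in A$, or if $W_i^Z$ is nonconstant for some $i\notin A$.*

*Proof.* The questions outside $A$ have their null law. So $EW_i^Z=\pi_i$ for $i\notin A$, and given $Z$ the count $M$ has pmf $f(\cdot\,;(W^Z)^A)$. Independence and Lemma 1 give

$$B_\rho(P_Z)=EV_A(W^Z)\ge V_A(EW^Z)\ge V_A(\pi)=B_\rho(P_1).$$

Strictness follows from strict monotonicity in the coordinates in $A$ and strict convexity in the others. ∎

Say that an index **dominates** $P_1$ if its average power is at least that of $P_1$ for every pattern and every moderate $\rho$.

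**Theorem 5.**

*(a) The conditional index $P_2$ dominates $P_1$ if and only if $\langle p_i,p_i\rangle\le\pi_i$ for every $i$.*

*(b) On every exam, $P_1$ is dominated by the index $T(M,U;W^*)$, where*

$$W_i^*=\begin{cases}p_i(S_i)&\text{if }\langle p_i,p_i\rangle\le\pi_i,\\ q_i(C_i)&\text{if }\langle q_i,q_i\rangle\le\pi_i<\langle p_i,p_i\rangle,\\ \pi_i&\text{otherwise.}\end{cases}$$

*Proof.* With the signal $Z_i=S_i$ and $i\in A$, the mean $EW_i^Z=\langle p_i,h_i\rangle$ lies between $\langle p_i,p_i\rangle$ and $\pi_i$. The signal $Z_i=C_i$ behaves symmetrically, and a constant signal gives $W_i^Z=\pi_i$. Lemma 2 now yields (b) and sufficiency in (a).

For necessity, suppose $\langle p_j,p_j\rangle>\pi_j$. Let $s$ copy question $j$ and let $c$ copy all the others. Then $M=N$, and

$$EP_2=\tfrac12\langle p_j,p_j\rangle\prod_{i\ne j}\pi_i>\tfrac12\prod_i\pi_i=EP_1 .$$

So domination fails for $\rho=1$. ∎

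The condition in (a) is easy to read in the model of Wesolowsky (2000). Suppose $c$ and $s$ answer question $i$ correctly with probabilities $x$ and $y$, and share a distribution $d$ over the wrong options. Then

$$\pi_i-\langle p_i,p_i\rangle=(y-x)\big(x-(1-x)\langle d,d\rangle\big).$$

With $n$ options and equally popular distractors, this is nonnegative whenever $y\ge x\ge1/n$. If that holds on every question, conditioning on the abler student dominates the unconditional index, whoever copied from whom.

We can also say exactly when a strict improvement against all patterns exists. Let

$$\nu_i(v)=p_i(v)q_i(v)/\pi_i$$

be the law of the common answer when the students agree by chance.

**Theorem 6.**

*(a) If $\nu_i\notin[p_i,q_i]$ for some $i$, then there is one index $P_Z$ with $B_\rho(P_Z)>B_\rho(P_1)$ for every pattern and every moderate $\rho$.*

*(b) Otherwise, for each moderate $\rho$, no valid $p$-value computed from the two answer sheets has strictly greater average power than $P_1$ against every pattern.*

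*Proof.* (a) Separate $\nu_i$ strictly from the segment by a linear functional. After subtracting a constant, we obtain a function $\psi$ on the options with

$$\langle p_i,\psi\rangle<0,\qquad\langle q_i,\psi\rangle<0,\qquad\bar\psi:=\langle\nu_i,\psi\rangle>0 .$$

Scale it so that $|\psi|<1$ and $\pi_i\bar\psi<1-\pi_i$. Draw $Z_i\in\{-1,1\}$ with mean $\psi(v)$ if both students answer $v$, and with mean $-\pi_i\bar\psi/(1-\pi_i)$ if they disagree. Use constant signals on the other questions.

Under $H_0$ the signal $Z_i$ has mean zero, and $\Pr(I_i=1,Z_i=z)=\pi_i(1+z\bar\psi)/2$. Hence

$$W_i^Z=\pi_i(1+Z_i\bar\psi)\in(0,1).$$

If $i\notin A$, this variable is nonconstant. If $i\in A$, its mean is $\pi_i(1+\langle h_i,\psi\rangle\bar\psi)<\pi_i$. In both cases Lemma 2 gives a strict inequality.

(b) For each $i$, the choice $A=\{i\}$, $h_i=\nu_i$ is now a pattern. Its likelihood ratio against $H_0$, for the full pair of sheets, is $I_i/\pi_i$. Mixing these patterns with weights $\pi_i/\sum_j\pi_j$ gives the likelihood ratio $M/\sum_j\pi_j$.

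By the Neyman–Pearson lemma, rejecting when $P_1\le\alpha$ is most powerful against this mixture at every level $\alpha$. Integrating against $\rho$ shows that no valid $p$-value can do strictly better against all of its components. ∎

The exceptional case (b) is narrow. For two students with $p_i=q_i$ on all questions, it requires $\nu_i=p_i$, which means that both guess uniformly throughout the exam.

## 6 Conclusions

With known response probabilities and a known direction of copying, the conditional index has at least the average power of the unconditional one, for every moderate weight. This holds for every exam length, every set of copied questions and every behavioral model with independent answers. When the direction is unknown, the index of Theorem 5(b) keeps the same guarantee and requires only one Poisson binomial calculation.

Our results do not cover estimated response probabilities. Estimation and model error can distort size, and Romero et al. (2014) find that the exact conditional indices exceed their nominal level in the Colombian data. Whether the ranking survives after both indices are recalibrated for estimated abilities remains open.

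## Appendix A: Power

*Proof of Theorem 4.* All $W_i$ and $\pi_i$ lie in $[\varepsilon,1-\varepsilon]$. By passing to subsequences, it suffices to treat three cases.

**Case 1: $|A|=O(\sqrt N)$.** By the Berry–Esseen theorem, uniformly in $m$, $t$ and $w\in[\varepsilon,1-\varepsilon]^N$,

$$T(m,t;w)=1-\Phi\left(\frac{m-\sum_iw_i}{\sqrt{\sum_iw_i(1-w_i)}}\right)+O(N^{-1/2}).$$

Under the alternative,

$$M-\sum_i\pi_i=\delta+\sum_{i\notin A}(I_i-\pi_i),$$

$$M-\sum_iW_i=\delta-\sum_{i\in A}(W_i-\pi_i)+\sum_{i\notin A}(I_i-W_i).$$

The sum over $A$ is $o_P(\sqrt N)$. The two sums over the complement have independent, bounded, centered terms. Their variances are $\sigma^2-O(\sqrt N)$ and $\sigma^2-\tau^2-O(\sqrt N)$. Also, $\sum_iW_i(1-W_i)$ has mean $\sigma^2-\tau^2\ge\varepsilon(1-\varepsilon)N$ and variance $O(N)$.

Along a further subsequence, $\delta/\sigma\to d_1$ and $\delta/\sqrt{\sigma^2-\tau^2}\to d_2\ge d_1$. By the central limit theorem, $P_j$ converges in law to $1-\Phi(G+d_j)$, with $G$ standard normal. The limiting distribution function $\Phi(d_j-z_\alpha)$ is continuous, so the convergence is uniform in $\alpha$. This proves (a), and the first assertion in this case.

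**Case 2: $|A|/\sqrt N\to\infty$ and $|A|\le(1-\eta)N$ for a fixed $\eta>0$.** Put $\mu=E_AM=\sum_i\pi_i+\delta$, so that $M=\mu+O_P(\sqrt N)$. Let

$$K(\theta;w)=\sum_i\log(1-w_i+w_ie^\theta),$$

choose $\theta>0$ with $K'(\theta;\pi)=\mu$, and set $J=\theta\mu-K(\theta;\pi)\ge0$.

Since $K''\le N/4$, we have $\theta\ge4\delta/N$, so $\theta\sqrt N\to\infty$. Since

$$\varepsilon\eta N\le N-\mu=N-K'(\theta;\pi)\le N/(\varepsilon e^\theta),$$

the sequence $\theta$ is bounded.

The function $w\mapsto\log(1-w+we^\theta)$ takes values in $[0,\theta]$ and has second derivative at most $-(1-e^{-\theta})^2$. Hence $K(\theta;W)-K(\theta;\pi)$ has variance at most $\theta^2N$ and mean at most

$$-\tfrac12(1-e^{-\theta})^2\tau^2\le-2\kappa\theta^2N$$

for a constant $\kappa>0$. Chernoff's bound gives

$$\log P_2\le-\theta M+K(\theta;W)\le-J-2\kappa\theta^2N+O_P(\theta\sqrt N).$$

For $P_1$, consider the tilted pmf $f(m;\pi)e^{\theta m-K(\theta;\pi)}$. It is Poisson binomial, with mean $\mu$ and parameters bounded away from $0$ and $1$. For fixed $L>0$ and large $N$, it therefore gives mass at least some $\kappa_L>0$ to the interval $(\mu+L\sqrt N,\ \mu+(L+1)\sqrt N]$. On the event $M\le\mu+L\sqrt N$, it follows that

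$$P_1\ge\kappa_L\exp\big(-J-(L+1)\theta\sqrt N\big).$$

This event has probability at least $1-1/(4L^2)$, and $L$ is arbitrary. Because $\theta\sqrt N\to\infty$, the level $\alpha_N=\exp(-J-\kappa\theta^2N)$ satisfies

$$\beta_1(\alpha_N)\to0,\qquad\beta_2(\alpha_N)\to1.\tag{6}$$

**Case 3: $|A|/N\to1$.** We always have $P_1\ge U\prod_i\pi_i$. Since $M\ge|A|$, a union bound gives

$$P_2\le\binom N{|A|}\varepsilon^{-(N-|A|)}\prod_iW_i=e^{o(N)}\prod_iW_i .$$

The logarithm has second derivative at most $-1$ on $(0,1]$, so $E\log W_i\le\log\pi_i-\frac12\operatorname{Var}W_i$. Thus

$$\sum_i\log W_i\le\sum_i\log\pi_i-\tfrac12\varepsilon N+O_P(\sqrt N),$$

and (6) holds with $\alpha_N=e^{-\varepsilon N/4}\prod_i\pi_i$.

In Cases 2 and 3, (6) proves (b). It also proves the first assertion, because $\beta_1(\alpha)\le\beta_1(\alpha_N)$ for $\alpha\le\alpha_N$, while $\beta_2(\alpha)\ge\beta_2(\alpha_N)$ for $\alpha\ge\alpha_N$. ∎
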